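# The Radius of Convergence of the Volterra Series of a Stochastic Recurrent Neural Network Driven by White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean output of a stochastic recurrent neural network (SRNN) can be expanded in a Volterra series in its input. We ask for which amplitudes this series converges when the input is a single sample of white noise. For isotropic networks of any width with generic weights, we prove that the radius of convergence is almost surely
$$R=\sigma\sqrt{s+3/2},$$
where $\sigma$ is the internal noise level and $s$ is the Sobolev exponent of the activation function. Thus $R=\sqrt3\,\sigma$ for hard tanh, $R=2\sigma$ for softsign, and $R=\infty$ for tanh. The radius does not depend on the width, weights, readout or time horizon. The corresponding lower bound holds for every network with nondegenerate noise. The proof continues the Fokker–Planck equation to complex amplitudes using moments of order less than one, and shows that the obstruction comes from the fastest increments of the input path.

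**Keywords:** Recurrent Neural Networks, Nonlinear Response, Volterra Series, White Noise, Stochastic Parabolicity

## 1 Introduction

A standard way to study a nonlinear system is to drive it with white noise and decompose its response order by order. The method goes back to Wiener (1958) and has long been used in neurophysiology.

For continuous-time recurrent networks with noisy hidden states (SRNNs), Lim (2021) derived an order-by-order decomposition from nonequilibrium response theory. The mean output is a Volterra series whose kernels are correlation functions of the unperturbed network. That result concerns small continuous inputs and analytic activations, and rough inputs are suggested there as a future direction. White noise is not even a function, and many activations in use are not analytic. This raises two questions.

- **(Q1)** *Does the Volterra series of an SRNN converge on a sample of white noise?*
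- **(Q2)** *If so, up to which amplitude, and which features of the network determine that amplitude?*

We answer (Q1) for networks with nondegenerate noise, and we answer (Q2) by an exact formula for isotropic networks.

Section 2 introduces the model, related work and our contributions. Section 3 derives the formula informally. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material (**SM**).

## 2 Stochastic Recurrent Neural Networks with White Noise Input

### 2.1 Model

Fix $T>0$. An activation function is a bounded Lipschitz function $a:\mathbb R\to\mathbb R$, applied to vectors componentwise.

**Definition 2.1 (SRNN).** Let $U:[0,T]\to\mathbb R^{d'}$ be continuous with $U_0=0$, and let $z\in\mathbb R$. The SRNN with input $z\dot U$ has hidden state $h_t\in\mathbb R^d$ and output
$$dh_t=\big(-\Gamma h_t+a(Jh_t+b)\big)dt+\sigma\,dW_t+zC\,dU_t,\qquad F[zU]=\mathbb E_W f(h_T).$$
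Here $\Gamma,J,\sigma,C$ are matrices, $b$ is a vector, $W$ is a Wiener process, and $\mathbb E_W$ averages over $W$ and $h_0$.

The equation is understood in integral form. White noise input means that $U=B$ is a sample path of an independent standard Brownian motion. The same sample is presented on every trial, and only the internal noise is averaged. The symbols $\mathbb P$ and $\mathbb E$ refer to the input.

**Definition 2.2 (Volterra series).** The Volterra terms and the radius of convergence are
$$V_n[U]=\frac1{n!}\frac{d^n}{dz^n}F[zU]\Big|_{z=0},\qquad R[U]=\Big(\limsup_{n\to\infty}|V_n[U]|^{1/n}\Big)^{-1}.$$

For a continuous input, $V_n$ is the $n$th term of the memory representation in Lim (2021).

### 2.2 Related Work

Classical convergence theorems for Volterra series treat bounded inputs (Brockett, 1976). Palm and Poggio (1977) discuss the difficulties of passing between Volterra series and Wiener's orthogonal expansion. For Brownian inputs, Ben Arous (1989) proves short-time convergence of stochastic Taylor series with analytic coefficients.

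If $\dot U\in L^2$ and the internal noise is nondegenerate, Girsanov's theorem shows that $z\mapsto F[zU]$ is entire. This argument does not apply to white noise, which has infinite energy. Bugini, Friz and Stannat (2024) study parameter dependence for equations driven by both a rough path and a Wiener process. We know of no earlier determination of a radius of convergence in this setting.

The closest work concerns stochastic parabolicity. Given $B$, the density of $h_t$ solves a Fokker–Planck equation with transport noise. For scalar $\sigma$, $C=I$ and complex $z$, the classical mean-square parabolicity condition is $|\operatorname{Im}z|<\sigma/\sqrt2$. Brzeźniak and Veraar (2012) showed, for equations with constant coefficients, that the sharp condition depends on the order $p>1$ of the moment required. In our normalization their condition corresponds to $p(\operatorname{Im}z)^2<\sigma^2$. They also remark that part of their computation makes sense for $p<1$.

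We take from them the idea of trading integrability for amplitude. In their equations Fourier modes evolve separately. Here the activation couples the modes, and this coupling produces a threshold for individual paths.

Our proofs also use Vitale's (1996) Gaussian inequality and the fractional moment method for random cascades (Kahane and Peyrière, 1976). From multiscale testing we borrow the fact that a short bump at an unknown location can be undetectable in white noise (Dümbgen and Spokoiny, 2001).

### 2.3 Main Contributions

1. We prove that the output is almost surely holomorphic in a strip of amplitudes wider than any allowed by the moment conditions above with $p\ge1$ (Theorem 4.1). For smooth activations the strip is the whole plane.
2. We prove that the half-width of this strip is exactly the radius of convergence for generic isotropic networks (Theorem 4.2).

## 3 Response of SRNNs at Complex Amplitudes

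### 3.1 Preliminaries and Notation

The process $X_t=e^{\Gamma t}h_t$ satisfies
$$X_t=h_0+\int_0^tA_u(X_u)\,du+\int_0^te^{\Gamma u}\sigma\,dW_u+Z_t,$$
where
$$A_u(x)=e^{\Gamma u}a(Je^{-\Gamma u}x+b),\qquad Z=zM,\qquad M_t=\int_0^te^{\Gamma u}C\,dU_u.$$
The last integral is defined by integration by parts. We write $\hat g(\xi)=\int e^{-\mathrm i\xi\cdot x}g\,dx$ and $D=-\mathrm i\nabla$. The pairing $\langle g,g'\rangle=\int gg'$ is bilinear, and $\top$ denotes the corresponding transpose.

Without the drift $A$, the density evolves from time $r$ to time $t$ by the Fourier multiplier
$$m_{r,t}(\xi)=\exp\Big(-\tfrac12Q_{r,t}(\xi)-\mathrm i\xi\cdot(Z_t-Z_r)\Big),\qquad Q_{r,t}(\xi)=\int_r^t|\sigma^\top e^{\Gamma^\top u}\xi|^2du.$$
For nondegenerate noise, $Q_{r,t}(\xi)\asymp(t-r)|\xi|^2$. We extend $Q_{r,t}$ to complex $\xi$ as a polynomial. The letters $K,c$ denote positive constants that may change from line to line.

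### 3.2 Key Ideas and Formal Derivations

This subsection is heuristic and is not used in the proofs. Take one neuron with $\Gamma=0$, $\sigma=C=1$ and $z=\mathrm iy$. Frequency $N$ is multiplied by
$$\exp\big(-N^2(t-r)/2+yN(B_t-B_r)\big).$$
For fixed $r$, its supremum over $t$ exceeds $x$ with probability $x^{-1/y^2}$. The input offers about $N^2$ independent trials, each lasting $N^{-2}$. The best trial therefore amplifies by about $N^{2y^2}$, on a set of pairs $(r,t)$ of area about $N^{-4}$.

An activation with Sobolev exponent $s$ transfers low frequencies to frequency $N$ and back at cost $N^{-2s}$. The derivative in the drift term adds a factor $N$. The total contribution is
$$N^{2y^2}\cdot N^{-4}\cdot N^{1-2s}=N^{2(y^2-s-3/2)},$$
which suggests the threshold $y^2=s+3/2$.

Two things need proof: longer sequences of frequency transfers do not lower the threshold, and cancellations do not raise it.

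## 4 Main Results

### 4.1 Assumptions

**Assumption 4.1.**

- (a) $a=a_0+a_\infty$, where $a_0$ is Lipschitz with compact support and $a_\infty\in C_b^\infty(\mathbb R)$.
- (b) $\Sigma=\sigma\sigma^\top$ is positive definite, and $C\ne0$.
- (c) $f\in C_b^\infty(\mathbb R^d)$.
- (d) $h_0$ is independent of $W$ and has a Gaussian density $\rho_{init}$.

Here $C_b^\infty$ means that the function and all its derivatives are bounded. We make this assumption throughout, and set
$$s(a)=\sup\{s:a_0\in H^s(\mathbb R)\}\in[1,\infty],\qquad \kappa=\|\Sigma^{-1/2}C\|_{op},\qquad R_*=\kappa^{-1}\sqrt{s(a)+3/2}.$$

### 4.2 Convergence of the Volterra Series

**Theorem 4.1 (Convergence on white noise).** Almost surely, $z\mapsto F[zB]$ extends holomorphically to the strip $|\operatorname{Im}z|<R_*$. In particular,
$$F[zB]=\sum_{n\ge0}z^nV_n[B]\qquad\text{for }|z|<R_*,$$
with absolute convergence. Each $V_n[B]$ is the limit in probability, as $l\to\infty$, of the $n$th Volterra term of the continuous input $l(B_t-B_{(t-1/l)\vee0})$.

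### 4.3 The Exact Radius

Call an SRNN *isotropic* if $\Gamma=\gamma I$, $C=I$ and $\sigma$ is a positive scalar. This is the network from which Lim (2021) obtains standard discrete-time RNNs by sampling. Let $J_i$ denote the $i$th row of $J$.

**Theorem 4.2 (Exact radius).** Consider an isotropic SRNN with a neuron $j$ such that $J_{jj}\ne0$, $\partial_jf\not\equiv0$, and no other nonzero row of $J$ is parallel to $J_j$. Then, almost surely,
$$R[B]=\sigma\sqrt{s(a)+3/2}.$$

The hypothesis holds for Lebesgue-almost every $J$ and every nonconstant $f$. For a single neuron, it only requires that $J\ne0$ and that $f$ be nonconstant.

| Activation | $s(a)$ | $R[B]$ |
|---|---|---|
| hard tanh, hard sigmoid, ReLU6 | $3/2$ | $\sqrt3\,\sigma$ |
| softsign | $5/2$ | $2\sigma$ |
| piecewise smooth, first jump in the $k$th derivative | $k+1/2$ | $\sqrt{k+2}\,\sigma$ |
| tanh, logistic | $\infty$ | $\infty$ |

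**Remark 4.1.** The output is real-analytic at every real amplitude. When $R_*$ is finite, the two theorems show that the only singular points on the circle of convergence are $\pm\mathrm iR_*$. Each smoothed input in Theorem 4.1 has infinite radius, so the finite radius appears only in the white noise limit.

## 5 Conclusion

Internal noise makes the Volterra series of an SRNN converge on white noise, even for activations with corners. For generic isotropic networks, the critical ratio of input power to internal noise power is $s(a)+3/2$. We have not determined the behavior on the circle of convergence, or the exact radius for anisotropic networks.

# Supplementary Material (SM)

## A Preliminaries and Mathematical Formulation

### A.1 The Dyson Series

Since $f$ need not decay, we use exponential weights. Let $\lambda$ range over the $2d$ signed coordinate vectors, and define the Schwartz functions
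$$\rho_0^\lambda=e^{\lambda\cdot x}\rho_{init},\qquad g=f(e^{-\Gamma T}x)\Big/\sum_\lambda e^{\lambda\cdot x}.$$
Suppressing $\lambda$ in the notation, put $P_{r,t}=m_{r,t}(D+\mathrm i\lambda)$, $\mathcal V_t\rho=-(\nabla-\lambda)\cdot(A_t\rho)$, and
$$S_{r,t}=\sum_{k\ge0}S^{(k)}_{r,t},\qquad S^{(k)}_{r,t}=\int_{r<t_1<\dots<t_k<t}P_{t_k,t}\mathcal V_{t_k}\cdots P_{t_1,t_2}\mathcal V_{t_1}P_{r,t_1}\,dt_1\cdots dt_k.$$

Let $Z$ be real, bounded and measurable. The kernels of $P_{r,t}$ and $P_{r,t}(\nabla-\lambda)$ have $L^1$ norms $O(1)$ and $O((t-r)^{-1/2})$. Hence the series converges on $L^1$, $L^2$ and $C_b$. Itô's formula for $X-Z$ gives Duhamel's equation, and iterating it identifies $S_{r,t}$ with the forward transition operator conjugated by $e^{\lambda\cdot x}$. Thus
$$F[zU]=\sum_\lambda\langle S_{0,T}\rho_0^\lambda,g\rangle,\qquad S_{u,t}S_{r,u}=S_{r,t}.\tag{A.1}$$

For complex $Z$, with $\Delta$ denoting the increment over $[r,t]$,
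$$|m_{r,t}(\xi+\mathrm i\lambda)|=e^{-Q_{r,t}(\xi)/2+\xi\cdot\operatorname{Im}\Delta Z}\;e^{Q_{r,t}(\lambda)/2+\lambda\cdot\operatorname{Re}\Delta Z}.\tag{A.2}$$
The second factor telescopes over consecutive intervals.

### A.2 Three Inequalities

For a centered Gaussian process $(\mathcal G_\iota)$ that is continuous on a compact index set, Vitale (1996) proves
$$\mathbb E\exp\sup_\iota\big(\mathcal G_\iota-\tfrac12\operatorname{Var}\mathcal G_\iota\big)\le\exp\big(\mathbb E\sup_\iota\mathcal G_\iota\big).\tag{A.3}$$

For independent centered variables $\eta_i$ and $1\le p'\le2$, von Bahr and Esseen (1965) prove
$$\mathbb E\Big|\sum\eta_i\Big|^{p'}\le2\sum\mathbb E|\eta_i|^{p'}.\tag{A.4}$$

For $s>1/2$ and a unit vector $\nu$, the Sobolev trace theorem gives
$$\|\alpha(\nu\cdot x)\rho\|_{L^2(\mathbb R^d)}\le K\|\alpha\|_{L^2(\mathbb R)}\|\rho\|_{H^s(\mathbb R^d)}.\tag{A.5}$$

## B Proof of Main Results

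### B.1 Auxiliary Lemmas

Given $0<y<R_*$, choose $s,q,\beta$ and define $p,\beta_0,\delta$ so that
$$\tfrac12<s<s(a),\qquad\max(\kappa^2y^2,s+1)<q<s+\tfrac32,\tag{B.1}$$
$$p=1/q,\qquad\beta_0=p\kappa^2y^2<\beta<1,\qquad\delta=s+\tfrac32-q.$$
Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Since $p<1$, the functional $\|\cdot\|_p^p$ is subadditive.

Let $\Omega_1=\{|\xi|\le1\}$, and let $\Omega_N=\{N/2<|\xi|\le N\}$ for $N=2,4,8,\dots$. Let $\Pi_N$ be the Fourier projection onto $\Omega_N$. Write $[N:N']=\max(N/N',N'/N)$.

**Lemma B.1.** Uniformly in $t$, multiplication by a component $A^i_t$ satisfies
$$\|\Pi_NA^i_t\Pi_{N'}\|_{L^2\to L^2}\le K[N:N']^{-s},$$
and it is bounded on $H^s$.

*Proof.* By boundedness of $a$ and transposition, we may assume $N\ge8N'$. The function $A_t^i$ is a finite sum of constants and ridge functions $\alpha(\nu\cdot x)$, where $\alpha$ is obtained from $a$ by rescalings and translations in a compact range. Only frequencies of $\alpha$ above $N/4$ matter. After a smooth cutoff to these frequencies, the $a_\infty$ part is $O(N^{-s})$ in $L^\infty$, and the $a_0$ part is $O(N^{-s})$ in $L^2$. Now apply (A.5).

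The $H^s$ bound follows from Schur's test and the first bound with a slightly larger $s$. ∎

A *chain* is a sequence $\mathbf N=(N_0,\dots,N_k)$ of dyadic numbers with $k\ge1$. Put $t_0=r$, $t_{k+1}=t$ and $\pi_i=[N_{i-1}:N_i]$. Let $S^{\mathbf N}_{r,t}$ be $S^{(k)}_{r,t}$ with $\Pi_{N_i}$ inserted next to each $P_{t_i,t_{i+1}}$. Define
$$\mathfrak m_N(u,v)=\sup_{\xi\in\Omega_N}\exp\Big(-\tfrac\beta2Q_{u,v}(\xi)+y\,\xi\cdot(M_v-M_u)\Big),$$
$$\mathcal I(\mathbf N)=\int_{r<t_1<\dots<t_k<t}\prod_{i=0}^k\mathfrak m_{N_i}(t_i,t_{i+1})\,dt_1\cdots dt_k,\qquad Y(\mathbf N)=\mathcal I(\mathbf N)\prod_{i=1}^kK_0N_i\pi_i^{-s},$$
where $K_0$ is a sufficiently large constant.

Let $Z=zM+G$, with $|\operatorname{Im}z|\le y$ and $G$ a complex Lipschitz path. On an interval $[u,v]$ we have $|\xi\cdot\Delta G|\le\frac{1-\beta}2Q_{u,v}(\xi)+K_G(v-u)$. Thus (A.2) and Lemma B.1 give
$$\|S^{\mathbf N}_{r,t}\|_{L^2\to L^2}\le K_ZY(\mathbf N),\tag{B.2}$$
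where $K_Z$ depends on $\sup|\operatorname{Re}Z|$ and the Lipschitz constant of $G$, but not on the chain.

Call a continuous centered Gaussian process $U$ *sub-Brownian* if $\operatorname{Var}\int H\cdot dU\le\int|H|^2dt$ for all deterministic piecewise smooth $H$. Examples are $0$, $B$, moving averages of $B$, and the difference between $B$ and a piecewise linear interpolant of $B$.

The next lemma is the main estimate.

**Lemma B.2.** Let $U$ be sub-Brownian and $\Lambda\ge2$. Put $\tilde N=N\vee\Lambda$, $\bar N=N\wedge\Lambda$ and $\bar\pi_i=[\bar N_{i-1}:\bar N_i]$. Then
$$\|Y(\mathbf N)\|_p\le e^{K\Lambda^2(t-r)}\Big(\frac K\Lambda\Big)^k\frac{(N_k/N_0)^{1/2}}{[\tilde N_0:\tilde N_k]^q}\prod_{i=1}^k\bar\pi_i^{-s-1/2}\prod_{i=0}^k\Big(\frac\Lambda{\tilde N_i}\Big)^{\delta/2},$$
with $K$ independent of $U,\Lambda,r,t$ and the chain.

*Proof.* Put $L_i=\tilde N_{i-1}\vee\tilde N_i$ and $\tilde\pi_i=[\tilde N_{i-1}:\tilde N_i]$. For each $1\le i\le k$, partition $[r,t]$ into cells of length $L_i^{-2}$, the last possibly shorter.

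Fix cells $\mathbf I=(I_1,\dots,I_k)$ that contain an ordered tuple of times. Set $I_0=\{r\}$, $I_{k+1}=\{t\}$ and $d_i=\operatorname{dist}(I_i,I_{i+1})$. The set $I_i\cup I_{i+1}$ has diameter at most $d_i+2\tilde N_i^{-2}$. Define
$$\Xi_{\mathbf I}=\sup\exp\sum_{i=0}^k\Big(y\,\xi_i\cdot(M_{t_{i+1}}-M_{t_i})-\tfrac{\beta_0}2Q_{t_i,t_{i+1}}(\xi_i)\Big),$$
where the supremum is over ordered $t_i\in I_i$ and $|\xi_i|\le N_i$.

By the definition of $\kappa$, the Gaussian variable $py\sum\xi_i\cdot(M_{t_{i+1}}-M_{t_i})$ has variance at most $p\beta_0\sum Q_{t_i,t_{i+1}}(\xi_i)$. By Dudley's bound, the expected oscillation of $M$ on an interval of length $\tau$ is at most $K\sqrt\tau$. Hence (A.3) gives
$$\mathbb E\,\Xi_{\mathbf I}^p\le\exp\Big(K\sum_{i=0}^k\big(1+\tilde N_i\sqrt{d_i}\big)\Big).$$

On $\Omega_N$, the unused dissipation satisfies $\frac{\beta-\beta_0}2Q_{u,v}\ge c(\tilde N^2-\Lambda^2)(v-u)$. Therefore
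$$\mathcal I(\mathbf N)\le e^{c\Lambda^2(t-r)}\prod_{i=1}^kL_i^{-2}\sum_{\mathbf I}\Xi_{\mathbf I}\,e^{-c\sum\tilde N_i^2d_i}.$$
Subadditivity of the $p$th power gives
$$\mathbb E\,\mathcal I(\mathbf N)^p\le K^ke^{K\Lambda^2(t-r)}\prod_{i=1}^kL_i^{-2p}\sum_{\mathbf I}\prod_{i=0}^ke^{-c\tilde N_i^2d_i}.$$

For fixed $I_{i-1}$, we have $\sum_{I_i}e^{-c\tilde N_{i-1}^2d_{i-1}}\le K(L_i/\tilde N_{i-1})^2$. Dropping the factor with $i=k$, we bound the sum over $\mathbf I$ by
$$K^k\prod_{i=1}^k(L_i/\tilde N_{i-1})^2=K^k\frac{\tilde N_k}{\tilde N_0}\prod_{i=1}^k\tilde\pi_i.$$
Summing in the opposite order gives the same bound with $\tilde N_0/\tilde N_k$. Taking the smaller one yields
$$\|\mathcal I(\mathbf N)\|_p\le K^ke^{K\Lambda^2(t-r)}[\tilde N_0:\tilde N_k]^{-q}\prod_{i=1}^kL_i^{-2}\tilde\pi_i^q.$$

Next, $\prod_{i=1}^kN_i\le(N_k/N_0)^{1/2}\prod_{i=1}^kL_i\pi_i^{-1/2}$. Since $\pi_i=\bar\pi_i\tilde\pi_i$ and $\tilde\pi_i\le L_i/\Lambda$, index $i$ contributes a constant times
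$$L_i^{-1}\pi_i^{-s-1/2}\tilde\pi_i^q=\bar\pi_i^{-s-1/2}L_i^{-1}\tilde\pi_i^{1-\delta}\le\bar\pi_i^{-s-1/2}\Lambda^{-1}(\Lambda/L_i)^\delta.$$
Finally, use $L_i\ge(\tilde N_{i-1}\tilde N_i)^{1/2}$. ∎

We will sum over chains using
$$\sum_N(\Lambda/\tilde N)^{p\delta/2}\le K\log\Lambda.\tag{B.3}$$

**Lemma B.3.** Let $U$ be sub-Brownian, $r<t$ and $|s'+1/2|\le q$. Let $Z=zM+G$, where $|\operatorname{Im}z|\le y$ and $G$ ranges over a finite-dimensional complex space of Lipschitz paths.

- (a) Almost surely, $S_{r,t}:=P_{r,t}+\sum_{\mathbf N}S^{\mathbf N}_{r,t}$ converges in operator norm on $H^{s'}$, locally uniformly in $(z,G)$. It is holomorphic in $G$, and in $z$ for $|\operatorname{Im}z|<y$.
- (b) Suppose that $r_l\to r$, $t_l\to t$, and sub-Brownian processes $U^l$ converge uniformly to $U$ in probability. Then the corresponding operators converge to $S_{r,t}$ in probability, in the sense of (a).

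*Proof.* The norm of $S^{\mathbf N}_{r,t}$ on $H^{s'}$ is at most $KK_Z(N_k/N_0)^{s'}Y(\mathbf N)$, and
$$(N_k/N_0)^{s'+1/2}[\tilde N_0:\tilde N_k]^{-q}\le\Lambda^q.$$
By Lemma B.2 and (B.3), the $p$th moments of $(N_k/N_0)^{s'}Y(\mathbf N)$ have bounds independent of $U,r,t$, whose sum is at most
$$K_\Lambda\sum_k(K\Lambda^{-p}\log\Lambda)^k.$$
This is finite for a large fixed $\Lambda$. Thus the series converges almost surely, and its tails are uniformly small in probability. Each term, including $P_{r,t}$, is entire in $(z,G)$ and continuous in $(r,t,U)$. Both assertions follow. ∎

### B.2 Proof of Theorem 4.1

Apply Lemma B.3(a) with $s'=0$ and $G=0$ in (A.1), and let $y$ increase to $R_*$ along a sequence. The last assertion follows from Lemma B.3(b) and Cauchy's formula. ∎

### B.3 A Nondegeneracy Lemma

From now on, assume the hypotheses of Theorem 4.2. By Theorem 4.1 we may assume $s(a)<\infty$. Replacing $h$ by $h/\sigma$ and $z$ by $z/\sigma$, we may also assume $\sigma=\kappa=1$. Let $\nu=\pm J_j/|J_j|$, with the sign chosen so that $\nu_j>0$. Define
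$$\rho_t^\lambda=S_{0,t}\rho_0^\lambda,\qquad v_t^\lambda=S_{t,T}^\top g,\qquad w_t^\lambda=(\nabla+\lambda)v_t^\lambda.$$
Lemma B.3 gives $v_t^\lambda\in H^{q+1/2}$ and $\rho_t^\lambda,w_t^\lambda\in H^{q-1/2}\subset H^{s+1/2}$. By the trace theorem,
$$\Theta_{t,t'}(\eta)=\sum_\lambda\int_{\nu\cdot x=\eta}\rho_t^\lambda\,w^\lambda_{t',j}$$
defines an element of $C_b(\mathbb R)$. It is continuous in probability in $(t,t')\in(0,T)^2$.

**Lemma B.4.** There is a compact interval $I_*\subset(0,T)$ of positive length, independent of $y$, with the following property. If $U=B$, $z=\mathrm iy$, $t\in I_*$, and $\bar\mu$ is a deterministic compactly supported probability measure on $\mathbb R$, then $\int\Theta_{t,t}\,d\bar\mu\ne0$ almost surely.

*Proof.* Denote this integral, as a function of the path $Z$, by $\Phi[Z]$.

*Step 1: a real input with $\Phi\ne0$.* For real $Z$, we have $\sum_\lambda\rho_t^\lambda w_{t,j}^\lambda=\rho_t\,\partial_jv_t$, where $\rho_t$ is the density of $X_t$ and $v_t(x)=\mathbb E_W[f(h_T)\mid X_t=x]$. By Duhamel's equation, $\rho_t$ is continuous with exponential decay, and $\nabla v_t$ is bounded and continuous. For real $Z$, (B.2) holds with $Y$ computed from $U=0$. Hence $\Phi$ is continuous under bounded pointwise convergence of real paths.

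Suppose that $\Phi$ vanishes whenever $z=1$ and $U$ is piecewise linear on a dyadic grid. By approximation, it also vanishes on paths $Z$ that follow a continuous path before $t$, take an arbitrary value at $t$, and are constant afterwards. The two jumps translate $\rho_t$ and $v_t$ independently.

Let $v_t$ now correspond to zero input. For every $x'$, the measure
$$\mathsf m=\partial_jv_t(\cdot+x')\,(\bar\mu\otimes\mathrm{Leb}_{\nu^\perp})$$
annihilates all translates of all densities $\rho_t$ produced by continuous paths $U$. So $\hat{\mathsf m}$ is supported in the common zero set of the functions $\hat\rho_t$.

This set is empty. Choose a vector $e$ with $J_i\cdot e\ne0$ for all nonzero rows, and take the input $L(1+\gamma u)e$. Then $h_u=\tilde h_u+Lue$, where, for fixed $W$ and $h_0$, the paths $\tilde h$ are bounded and equicontinuous uniformly in $L$. As $L\to\infty$,
$$\int_0^te^{\gamma u}\big[a(J\tilde h_u+b+LuJe)-a(b+LuJe)\big]du\to0.$$
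To see this, approximate $\tilde h_u$ and $e^{\gamma u}$ by step functions. On each step, a constant shift of the argument changes the integral by $O(1/L)$. Thus $X_t$, minus a deterministic vector, converges to the Gaussian vector $h_0+\int_0^te^{\gamma u}dW_u$. Hence $|\hat\rho_t(\xi)|$ has a positive limit for every $\xi$.

It follows that $\mathsf m=0$ for every $x'$, so $\partial_jv_t\equiv0$. This is impossible for $t$ near $T$, because $v_t\to f(e^{-\gamma T}\cdot)$ uniformly. Choose $I_*$ among these times. For $t\in I_*$, some dyadic piecewise linear $U$ then produces a real path $G_0$ with $\Phi[G_0]\ne0$.

*Step 2: white noise.* Split $B$ into its interpolant on the $l$th dyadic grid and the independent remainder. Correspondingly, write $M=M^l+\check M^l$. The path $M^l$ is a nondegenerate Gaussian vector in a finite-dimensional real space $E_l$, which contains $G_0$ for large $l$.

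By Lemma B.3(a), $G\mapsto\Phi[G+\mathrm iy\check M^l]$ is almost surely entire on the complexification of $E_l$. Unless it vanishes identically, it is nonzero almost everywhere on $\mathrm iyE_l$. Therefore
$$\mathbb P(\Phi[\mathrm iyM]=0)\le\mathbb P(\Phi[G_0+\mathrm iy\check M^l]=0).$$
The right side tends to zero by Lemma B.3(b). ∎

### B.4 The Response to One Fast Increment

Fix $\theta\in(0,1)$. For large $\Lambda$, a *window* is an interval $[t_-,t_+]\subset I_*$ of length $\Lambda^{-2}$. Put
$$\mathcal E=2\theta\log\Lambda,\qquad\tau=\Lambda^{-2}/(2\mathcal E),\qquad t_*=t_-+\Lambda^{-2}/3.$$
The *ramp* $\phi$ of the window rises linearly from $0$ to $\Lambda^{-1}\nu$ on $[t_*,t_*+\tau]$, and is constant before and after. Its energy is $\frac12\int|\dot\phi|^2=\mathcal E$. By the Cameron–Martin theorem, the law of $B+\phi$ has density $\mathcal L=\exp(\int\dot\phi\cdot dB-\mathcal E)$, and
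$$\mathbb E\mathcal L^{p'}=\Lambda^{2\theta p'(p'-1)}.\tag{B.4}$$
Fix $1<p'<\min(2,1/\theta)$.

**Proposition B.1.** For every $\epsilon>0$, there are $y\in(0,R_*)$, $\theta\in(0,1)$ and a sequence $\Lambda\to\infty$ along which, uniformly over windows,
$$\mathbb P\big(|F[\mathrm iy(B+\phi)]-F[\mathrm iyB]|\ge\Lambda^{-\epsilon}\big)\to1.$$

*Proof.* Choose $\vartheta>0$ so that the closed cone of half-angle $3\vartheta$ about $\nu$ meets $\{\xi_j=0\}$ and the sets $\mathbb RJ_i$, $i\ne j$, only at the origin. Put $c_0=\min(1/4,\sin^2\vartheta)$. We may assume $\epsilon<c_0$. Choose $y\in(1,R_*)$ and $\theta$ with
$$2s(a)+3-2\theta y^2<\epsilon/2,$$
and then choose the parameters in (B.1). In particular, $2y^2<2s+3$.

We write $O_P$ for bounds in probability, and $o(1)$ for quantities tending to zero in probability. All bounds are uniform over windows and hold simultaneously for all times within a window.

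By analytic continuation of (A.1), for either input,
$$F=\sum_\lambda\sum_{k\ge0}F_k,\qquad F_k=\langle S^{(k)}_{t_-,t_+}\rho,v\rangle,\qquad\rho=\rho^\lambda_{t_-},\quad v=v^\lambda_{t_+}.$$
The functions $\rho$, $v$ and $w=w^\lambda_{t_+}$ are the same for both inputs. They are independent of the increments of $B$ in the window. Their norms in the spaces listed in Section B.3 are $O_P(1)$.

*Step 1: the terms $k\ge3$.* Put $Y'(\mathbf N)=N_0^{1/2-q}N_k^{-1/2-q}Y(\mathbf N)$. These terms are bounded by $O_P(1)\sum_{k\ge3}\sum_{\mathbf N}Y'(\mathbf N)$. For the input $B$, Lemma B.2 gives
$$\|Y'(\mathbf N)\|_p\le\Big(\frac K\Lambda\Big)^k\Big(\bar N_0\bar N_k\prod_{i=1}^k\bar\pi_i\Big)^{-s-1/2}\prod_{i=0}^k\Big(\frac\Lambda{\tilde N_i}\Big)^{\delta/2}.$$

If all $N_i<\Lambda$, adding the ramp multiplies $Y'$ by at most $\exp(K\Lambda\int|\dot\phi|)=O(1)$. By (B.3), these chains contribute $O_P(\Lambda^{-2})$ for both inputs.

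For the other chains, the sequence $1,\bar N_0,\dots,\bar N_k,1$ reaches $\Lambda$ and returns. The middle factor above is then at most $\Lambda^{-2s-1}$. Let $Y_+$ be the sum of $Y'$ over these chains with $k\ge3$. Since $p(2s+3)>2$, Markov's inequality gives, for large $\Lambda$,
$$\mathbb P(Y_+(B)>\Lambda^{-1})\le\Lambda^{-p(2s+3)}(\log\Lambda)^K\le\Lambda^{-2}.$$
Hölder's inequality and (B.4) then give
$$\mathbb P(Y_+(B+\phi)>\Lambda^{-1})\le\Lambda^{2(p'-1)(\theta-1/p')}\to0.$$
Thus $\sum_{k\ge3}F_k=O_P(\Lambda^{-1})$ for both inputs.

*Step 2: the terms $k\le1$.* For an interval of length $\ell$, the inequality $|e^x-1|\le\min(2,|x|)\max(1,|e^x|)$ gives
$$|m(\xi+\mathrm i\lambda)-1|\le K(1+|\xi|)^{1/2}\ell^{1/4}\exp(K|\Delta M|^2/\ell).$$
Consider subintervals of the window that start at $t_-$ or end at $t_+$. By scaling and the law of the iterated logarithm, the supremum of $\ell^{1/4}\exp(K|\Delta M|^2/\ell)$ over them is $O_P(\Lambda^{-1/2})$. This also holds for $B+\phi$, since the ramp has height $\Lambda^{-1}$ and lies at distance at least $\Lambda^{-2}/3$ from both ends.

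Thus $\rho(u)=P_{t_-,u}\rho$ and $w(u)=P_{u,t_+}^\top w$ satisfy
$$\|\rho(u)-\rho\|_{H^s}+\|w(u)-w\|_{H^s}=O_P(\Lambda^{-1/2}).\tag{B.5}$$
Consequently, for both inputs,
$$F_0=\langle\rho,v\rangle+O_P(\Lambda^{-1/2}),\qquad F_1=\int_{t_-}^{t_+}\langle\rho(u),A_u\cdot w(u)\rangle\,du=O_P(\Lambda^{-2}).$$

It remains to study
$$F_2=-\sum_i\iint_{t_-<r<t<t_+}\big\langle(\partial_i-\lambda_i)P_{r,t}(A_r^i\rho(r)),\,A_t\cdot w(t)\big\rangle\,dr\,dt.\tag{B.6}$$
By Lemma B.1, both products in the pairing are $O_P(1)$ in $H^s$. The integrand is therefore at most $O_P(1)\sum_NN^{1-2s}\mathfrak m_N(r,t)$. Since $\mathfrak m_1\ge1$,
$$\sum_NN^{1-2s}\iint\mathfrak m_N\,dr\,dt\le K\sum_NY(1,N,1).\tag{B.7}$$
This is almost surely finite. Dominated convergence thus justifies writing $F_1,F_2$ without frequency projections. For the input $B$, Lemma B.2 shows that (B.7) is $O_P(\Lambda^{-1})$, and hence so is $F_2$.

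*Step 3: frequencies that the ramp amplifies weakly.* From now on, $m_{r,t}$ and $F_2$ refer to $B+\phi$. Let $M$ and $M^\phi$ be the paths generated by $B$ and $\phi$. Abbreviating $Q=Q_{r,t}(\xi)$, we have
$$m_{r,t}(\xi)=\exp\big(-Q/2+y\xi\cdot\Delta M^\phi+y\xi\cdot\Delta M\big)>0.$$

For $|\xi|\le2\Lambda$, the ramp term is $O(1)$. For $|\xi|\ge\Lambda\log^2\Lambda$, it is at most $KQ/\log\Lambda$. In both ranges, $m_{r,t}\le K\mathfrak m_N$ on $\Omega_N$, with $\mathfrak m_N$ computed from $B$. By (B.7), these frequencies contribute $O_P(\Lambda^{-1})$ to (B.6).

Now consider the band $\Lambda\le|\xi|\le2\Lambda\log^2\Lambda$. Scaling and $2/5$-Hölder continuity give $|\Delta M|\le O_P(1)\Lambda^{-1/5}(t-r)^{2/5}$. Hence
$$y|\xi\cdot\Delta M|\le O_P(1)(Q\log\Lambda)^{2/5}\le\tfrac{1-\theta}2Q+O_P((\log\Lambda)^{2/3}).\tag{B.8}$$
With $c_\xi=(\xi\cdot\nu)_+/|\xi|$, the Cauchy–Schwarz inequality gives
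$$y\xi\cdot\Delta M^\phi\le yc_\xi\sqrt{2\mathcal EQ}\le\tfrac\theta2Q+2y^2c_\xi^2\log\Lambda.$$
Therefore, on the band,
$$m_{r,t}(\xi)\le\Lambda^{2y^2c_\xi^2+o(1)}.\tag{B.9}$$
Band frequencies at angle at least $\vartheta$ from $\nu$ thus contribute at most
$$\Lambda^{-4}\Lambda^{1-2s}\Lambda^{2y^2\cos^2\vartheta+o(1)}=O_P(\Lambda^{-c_0}).$$

*Step 4: the leading term.* Choose a smooth cutoff $0\le\chi\le1$ with $|\nabla\chi|\le K/\Lambda$, supported in the part of the band within angle $2\vartheta$ of $\nu$. Require $\chi=1$ where $2\Lambda\le|\xi|\le\Lambda\log^2\Lambda$ and the angle is at most $\vartheta$. By Step 3, we may insert $\chi(D)^2$ next to $P_{r,t}$ in (B.6).

Put $\psi=\chi\sqrt{\xi_jm_{r,t}}$ and $\Psi=\Lambda^{y^2+1/2}$. On the band, $|\nabla\log m_{r,t}|\le\Lambda^{-1+o(1)}$. Together with (B.9), this gives
$$\|\psi\|_\infty\le\Psi\Lambda^{o(1)},\qquad\|\nabla\psi\|_\infty\le\Psi\Lambda^{-1+o(1)},$$
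$$\chi^2(\mathrm i\xi_i-\lambda_i)m_{r,t}(\xi+\mathrm i\lambda)=\psi^2\big(\mathrm i\xi_i/\xi_j+O(\Lambda^{-1+o(1)})\big).\tag{B.10}$$

Write the $a_0$ part of $A_u^j$ as $\alpha_u(\nu\cdot x)$. Define $\alpha^\psi$ by $\widehat{\alpha^\psi}(\zeta)=\psi(\zeta\nu)\hat\alpha_{t_-}(\zeta)$. We claim that, with $L^2$ errors at most $\Psi\Lambda^{-s-1/4+o(1)}$,
$$\begin{aligned}\psi(D)(A_u^i\rho(u))&\approx\mathbf 1_{i=j}\,\alpha^\psi(\nu\cdot x)\,\rho,\\ \psi(-D)(A_u^iw_i(u))&\approx\mathbf 1_{i=j}\,\overline{\alpha^\psi}(\nu\cdot x)\,w_j.\end{aligned}\tag{B.11}$$
We prove the first relation; the second is proved in the same way.

Let $\rho^\flat$ be the part of $\rho$ with frequencies at most $\Lambda^{1/2}$. Then $\|\rho-\rho^\flat\|_{H^s}=O_P(\Lambda^{-1/4})$. The operator $\psi(D):H^{s'}\to L^2$ has norm at most $\Psi\Lambda^{-s'+o(1)}$. Taking $s'=s$ and using (B.5), we may replace $\rho(u)$ by $\rho^\flat$. Taking $s'=s+1/2$, we may discard $a_\infty$.

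For $i\ne j$, the remaining product has spectrum within distance $\Lambda^{1/2}$ of $\mathbb RJ_i$. This misses the support of $\psi$ for large $\Lambda$.

For $i=j$, only the frequencies $\Lambda/2\le|\zeta|\le3\Lambda\log^2\Lambda$ of $\alpha_u$ matter. This part has $L^2$ norm $O(\Lambda^{-s})$. It differs from the same part of $\alpha_{t_-}$ by at most $\Lambda^{-s-1+o(1)}$, because $\partial_u\alpha_u$ is bounded in $H^{s-1}$. So (A.5) lets us replace $\alpha_u$ by $\alpha_{t_-}$.

In the Fourier convolution, replacing $\psi(\zeta\nu+\xi')$ by $\psi(\zeta\nu)$ for $|\xi'|\le\Lambda^{1/2}$ costs $O_P(1)\Lambda^{1/2-s}\|\nabla\psi\|_\infty$. This follows by taking absolute values of the two Fourier transforms and applying (A.5). A last use of (A.5) restores $\rho$ and proves (B.11).

Both sides of each relation in (B.11) have norm at most $\Psi\Lambda^{-s+o(1)}$. Also, $\Lambda^{-4-2s}\Psi^2$ is a negative power of $\Lambda$. Substituting (B.10) and (B.11) into (B.6), and collecting Steps 1–3, we obtain
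$$F[\mathrm iy(B+\phi)]-F[\mathrm iyB]=-\mathrm i\int\Theta_{t_-,t_+}\,d\mu+O_P(\Lambda^{-c_0}),\tag{B.12}$$
where
$$\mu(d\eta)=\Big(\iint_{t_-<r<t<t_+}|\alpha^\psi(\eta)|^2\,dr\,dt\Big)d\eta.$$

The positive measure $\mu$ depends only on increments within the window, so it is independent of $\Theta_{t_-,t_+}$. Choose $\chi_0\in C_c^\infty(\mathbb R)$ equal to one on the supports of all $\alpha_u$, and put $\mathcal K=\operatorname{supp}\chi_0$. The proof of (B.11) in one dimension, with $\chi_0$ in place of $\rho$, gives $\alpha^\psi\approx\chi_0\alpha^\psi$. Hence $\mu(\mathcal K^c)=O_P(\Lambda^{-1/2})$, and we may restrict $\mu$ to $\mathcal K$ in (B.12).

*Step 5: a lower bound.* Put $\zeta_*=2y\mathcal E\Lambda$. There is a sequence $\Lambda\to\infty$ along which
$$\int_{\zeta_*}^{\zeta_*(1+1/\log\zeta_*)}|\hat a_0(\zeta/|J_j|)|^2d\zeta\ge\zeta_*^{-2s(a)-\epsilon/4}.$$
Otherwise, covering each dyadic interval by logarithmically many such intervals would give $a_0\in H^{s(a)+\epsilon/16}$.

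Take $\xi=e^{-\gamma t_-}\zeta\nu$ with $\zeta$ in this interval, so that $\chi(\xi)=1$. Take $r$ and $t$ within $\tau/\mathcal E$ of the start and end of the ramp, respectively. These pairs have area $\Lambda^{-4+o(1)}$. Both $Q$ and $y\xi\cdot\Delta M^\phi$ equal $2y^2\mathcal E(1+o(1))$. By the first inequality in (B.8), $m_{r,t}(\xi)=\Lambda^{2\theta y^2+o(1)}$. Plancherel's theorem gives
$$\mu(\mathbb R)\ge\Lambda^{2\theta y^2-3-2s(a)-\epsilon/4+o(1)}\ge\Lambda^{-3\epsilon/4+o(1)}.$$
The same final bound holds for $\mu(\mathcal K)$.

Finally,
$$\mathbb P\Big(\Big|\int\Theta_{t_-,t_+}\,d\bar\mu\Big|\le\Lambda^{-\epsilon/8}\Big)\to0$$
uniformly over windows and deterministic probability measures $\bar\mu$ on $\mathcal K$. Indeed, any sequence of windows and measures has a subsequence along which the windows shrink to a point and the measures converge weakly. The integrals then converge in probability, and the limit is almost surely nonzero by Lemma B.4.

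By independence, this applies to $\bar\mu=\mu|_{\mathcal K}/\mu(\mathcal K)$. The leading term of (B.12) therefore has modulus at least $\Lambda^{-7\epsilon/8+o(1)}$ with probability tending to one. Since $\epsilon<c_0$, the proposition follows. ∎

### B.5 Proof of Theorem 4.2

Theorem 4.1 gives $R[B]\ge R_*$. Suppose that $R[B]>R_*$ with positive probability. Then there are $R_1>R_*$ and $K_1<\infty$ such that
$$\mathcal A=\Big\{U:\sum_n|V_n[U]|R_1^n\le K_1\Big\}$$
has positive Wiener measure.

In the upper half-disc of radius $R_1$, the harmonic measure of the diameter seen from $\mathrm iy$ is at least some $\omega_0>0$, uniformly for $0<y\le R_*$. Apply Proposition B.1 with $\epsilon<\omega_0$.

Choose $n_\Lambda\asymp\Lambda^2$ disjoint windows. Select one uniformly at random, independently of $B$, and add its ramp to $B$ to obtain $\tilde B$. The density $\bar{\mathcal L}$ of the law of $\tilde B$ is an average of $n_\Lambda$ independent copies of $\mathcal L$. By (A.4) and (B.4),
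$$\mathbb E|\bar{\mathcal L}-1|^{p'}\le K\Lambda^{2(p'-1)(\theta p'-1)}\to0.$$
So the law of $\tilde B$ tends to Wiener measure in total variation, while $\|\tilde B-B\|_\infty=\Lambda^{-1}$. Approximating $\mathbf 1_{\mathcal A}$ in $L^1$ by bounded continuous functions shows that
$$\mathbb P(B\in\mathcal A,\ \tilde B\in\mathcal A)\to\mathbb P(B\in\mathcal A)>0.$$

On this event, the function $z\mapsto F[z\tilde B]-F[zB]$ extends holomorphically to $|z|<R_1$, where it is bounded by $2K_1$. On the real diameter it is at most $K\Lambda^{-1}$ in modulus, by Gronwall's inequality and the Lipschitz continuity of $a$ and $f$. The two-constants theorem gives
$$|F[\mathrm iy\tilde B]-F[\mathrm iyB]|\le K\Lambda^{-\omega_0}.$$
Proposition B.1 bounds the same quantity below by $\Lambda^{-\epsilon}$ with probability tending to one. Since $\epsilon<\omega_0$, this is a contradiction. ∎

## References

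- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.
- G. Ben Arous. Flots et séries de Taylor stochastiques. *Probab. Theory Related Fields* 81, 1989.
- R. W. Brockett. Volterra series and geometric control theory. *Automatica* 12, 1976.
- Z. Brzeźniak and M. Veraar. Is the stochastic parabolicity condition dependent on $p$ and $q$? *Electron. J. Probab.* 17, 2012. arXiv:1104.2768.
- F. Bugini, P. K. Friz and W. Stannat. Parameter dependent rough SDEs with applications to rough PDEs. arXiv:2409.11330, 2024.
- L. Dümbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 2001.
- J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22, 1976.
- S. H. Lim. Understanding recurrent neural networks using nonequilibrium response theory. *J. Mach. Learn. Res.* 22, 2021. arXiv:2006.11052.
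- G. Palm and T. Poggio. The Volterra representation and the Wiener expansion: validity and pitfalls. *SIAM J. Appl. Math.* 33, 1977.
- R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24, 2172–2178, 1996.
- N. Wiener. *Nonlinear Problems in Random Theory.* MIT Press, 1958.
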